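# Unlabeled Sample Complexity of Graph-Based Regression: Scalable Algorithm and Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based semi-supervised learning replaces the unknown input distribution by a graph on sampled points. We ask how many points make this graph as useful as the distribution itself. We consider least squares regression with bounded labels, any fixed symmetric similarity function with values in $[0,1]$, and any input distribution. Suppose that a learner who knows the distribution can learn every target of Laplacian energy at most $\eta$ to risk $\varepsilon$ from $m$ labels. We give an algorithm, tuned only by the ratio $\varepsilon/\eta$, that has risk $\mathcal O(\varepsilon)$ from $m$ labels and $\mathcal O\big(\frac\varepsilon\eta\log(2+\frac\varepsilon\eta)\big)$ unlabeled points. Its running time is nearly linear in the size of the similarity matrix. It needs no manifold, density, degree or eigengap condition. For small $\varepsilon\ge4/m$ and $\eta\le\varepsilon/8$, we prove a worst-case lower bound of order $\frac\varepsilon\eta\log\frac1\varepsilon$ on the total sample size. The two bounds match up to a constant when $1/\eta$ is polynomial in $1/\varepsilon$.

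## 1 Introduction

Labels are expensive and unlabeled inputs are cheap. Manifold regularization [Belkin *et al.*, 2006] exploits this by joining similar inputs in a graph and preferring predictors that vary little along its edges. A larger graph describes the input distribution better, but costs more to build and to process. The statistical value of the method and its cost therefore depend on one question: how large must the graph be?

Existing analyses take one of three routes. (1) *Make the graph penalty small.* The guarantees for Nyström manifold regularization [Rastogi and Sampath, 2017; Li *et al.*, 2019] treat this penalty as a perturbation of kernel ridge regression. They recover the supervised rate and show no gain from unlabeled data. (2) *Assume a geometry.* Sharp results are known for manifolds and clusters with regular densities [Singh *et al.*, 2008; Moscovich *et al.*, 2017; Green *et al.*, 2021]. (3) *Use additive spectral perturbation.* For regular similarity functions, the sample Laplacian converges at rate $n^{-1/2}$ [von Luxburg *et al.*, 2008; Rosasco *et al.*, 2010]. The relevant eigenvalues are the small ones, and resolving an eigenvalue $b$ in this way takes $b^{-2}$ points.

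Our starting point is the preconditioner of Li *et al.* [2019], which replaces the full Laplacian by a rescaled block on uniformly sampled points. This suggests asking what uniform vertex sampling preserves in an arbitrary graph. We show that about $b^{-1}\log(1/b)$ points suffice to keep the number of eigenvalues below $b$ from growing, up to constant factors. We then show that this is enough to compete with a learner who knows the distribution.

More precisely, let the labels be bounded and the similarities lie in $[0,1]$. If that learner attains risk $\varepsilon$ on all targets of energy at most $\eta$, then our algorithm attains $\mathcal O(\varepsilon)$ with $\widetilde{\mathcal O}(\varepsilon/\eta)$ unlabeled points. In the worst case this is optimal up to the logarithm. It follows that unlabeled data can improve the minimax risk by more than a constant factor only when $\varepsilon/\eta$ is at least of order $m/\log m$.

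## 2 Related Work

Lafferty and Wasserman [2007] showed that Laplacian regularization does not improve rates in a standard smooth model. Niyogi [2013] gave manifolds for which knowledge of the marginal is decisive. Comparison with a learner who knows the marginal is also central in [Singh *et al.*, 2008; Göpfert *et al.*, 2019]. Transductive bounds in terms of the realized graph appear in [Johnson and Zhang, 2007; Oberman, 2026]. Laplacians of sampled vertices are studied through additive bounds in [Bahmani *et al.*, 2018; Vizuete *et al.*, 2021].

Several of our ingredients have earlier sources. Regression on low Laplacian eigenvectors is due to Belkin and Niyogi [2004]. Spectral filters are developed in [Cabannes *et al.*, 2021; Zhai *et al.*, 2024] and avoid the degeneracy described by Nadler *et al.* [2009]. Juditsky and Nemirovski [2018] derive Gaussian priors from dual semidefinite programs to prove optimality up to logarithms. We use the same idea, and clipping removes the logarithm here. Our trace comparison plays the role of the trace bound in matrix Chernoff inequalities [Tropp, 2012], which does not apply directly because sampled edges share vertices. Our optimization step resembles positive semidefinite programming solvers [Allen-Zhu *et al.*, 2016]. We evaluate matrix functions by Laplacian solves, following Orecchia *et al.* [2012].

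## 3 Preliminaries

### 3.1 Problem Definition

The inputs $x_1,\dots,x_n$ are drawn independently from an unknown distribution $\rho$ on $\mathcal X=\mathbb R^d$. The first $m<n$ inputs have labels $y_i$, drawn independently from a conditional law with mean $f(x)=\mathbb E[y\mid x]$. We write $\rho_n=\frac1n\sum_i\delta_{x_i}$ for the empirical measure. The letter $C$ denotes universal constants, and $\widetilde{\mathcal O}$ hides logarithmic factors.

### 3.2 Graph Laplacian

Fix a symmetric similarity function $W\ge 0$. For a finite measure $\mu$, the Laplacian on $L^2(\mu)$ is
$$(L_\mu u)(x)=\int W(x,z)\,(u(x)-u(z))\,d\mu(z).$$
It is self-adjoint and positive semidefinite. The sample graph has Laplacian $L_{\rho_n}$, with identical inputs merged. The intrinsic penalty of manifold regularization estimates the *energy*
$$\|f\|_I^2=\langle f,L_\rho f\rangle_\rho=\frac12\iint W(x,z)(f(x)-f(z))^2\,d\rho(x)\,d\rho(z).$$

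For an operator $A$ on a finite-dimensional space $L^2(\mu)$, we write $A(x,z)$ for its kernel with respect to $\mu$. Thus $\operatorname{tr}A=\int A(x,x)\,d\mu$. Functions also denote multiplication operators, and $A_+$ is the positive part of a self-adjoint $A$. Finally, $\mathcal N(A,b)$ is the supremum of the dimensions of subspaces on which $\langle u,Au\rangle<b\|u\|^2$ for $u\ne0$. In finite dimension it counts the eigenvalues below $b$.

### 3.3 The Known-Marginal Risk

Our benchmark is
$$R_m(\rho,\eta)=\inf_{\widehat f}\ \sup_{\|f\|_I^2\le\eta}\ \mathbb E\|\widehat f-f\|_\rho^2 .$$
The supremum is over conditional laws with labels in $[-1,1]$. The infimum is over all estimators that see $m$ labeled examples and know $W$, $\eta$ and $\rho$. Such an estimator can generate unlabeled data itself. No semi-supervised method can therefore have a smaller worst-case risk at $\rho$, however many unlabeled points it uses.

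## 4 Algorithm

Algorithm 1 has two stages. It first computes a potential on the vertices without using the labels. It then passes the labels through a low-pass filter of the Laplacian plus this potential.

### 4.1 Filtering with a Potential

Set $\kappa=4\log n$ and $B=320$, and define
$$\varphi(\lambda)=\frac1\kappa\log\big(1+e^{\kappa(1/2-\lambda)}\big),\qquad \sigma(\lambda)=-\varphi'(\lambda)=\frac1{1+e^{\kappa(\lambda-1/2)}}.$$
Let $\widetilde L$ be a sparse Laplacian with $L_{\rho_n}\preceq\widetilde L\preceq2L_{\rho_n}$. For a potential $D$ with values in $[0,B]$, put $H_D=\lambda_I\widetilde L+D$, where $\lambda_I>0$ is the regularization parameter.

A few poorly connected vertices can create many small eigenvalues, and hence a large variance. The potential suppresses these vertices. Since $|f|\le1$, the cost in squared bias is of order $\int D\,d\rho_n$.

### 4.2 Choosing the Potential

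We balance the two effects by approximately minimizing the convex function
$$G(D)=\frac1m\operatorname{tr}\varphi(H_D)+\int D\,d\rho_n .\tag{1}$$
Its gradient is $1-\ell$, where $\ell(x)=\sigma(H_D)(x,x)/m$. We raise the potential where $\ell>1$ and lower it where $\ell<1$.

**Algorithm 1** Filtering with a learned potential

**Input:** $m$ labeled points, $n-m$ unlabeled points, $W$ and $\lambda_I$.
**Output:** predictions $\widehat f$ at the sample points.

1. Build $L_{\rho_n}$ with its vertices in lexicographic order, and sparsify it to $\widetilde L$. Set $D=0$.
2. Repeat $\lceil6B\kappa^2\rceil$ times: compute $\ell$ and set
$$D\leftarrow\operatorname{clip}_{[0,B]}\big(D+\kappa^{-1}\log\operatorname{clip}_{[1/e,e]}(\ell)\big).$$
3. Compute $S=\sigma(2H_D)$.
4. With $m'=\min(m,\lfloor n/2\rfloor)$, return $\widehat f(x)=\operatorname{clip}_{[-1,1]}\big(\frac1{m'}\sum_{i\le m'}y_iS(x,x_i)\big)$.

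**Remark 1.** To predict at a new input, append it to the unlabeled points. The error at an unlabeled point is then the population excess risk of this rule.

### 4.3 Complexity Analysis

**Time complexity.** We count an evaluation of $W$, or a comparison of two inputs, as one operation. We use two randomized results of Spielman and Teng [2011; 2014]. A Laplacian with $M$ edges can be sparsified as above to $\widetilde{\mathcal O}(n)$ edges in time $\widetilde{\mathcal O}(M)$. A symmetric diagonally dominant system with $M$ nonzero entries can be solved to relative error $\delta$ in time $\widetilde{\mathcal O}(M\log\frac1\delta)$. We make the total failure probability at most $1/n$.

Let $g(z)=\sigma(1/z-1)$, so that $\sigma(H)=g((I+H)^{-1})$. For $z\in[1/4,1]$, we have $|g|\le1$ on the complex disc of radius $1/(32\kappa)$ about $z$. For $0<z<1/4$, we have $|g|\le2e^{-\kappa/(4z)}$ on the disc of radius $z/2$. Cauchy's estimate gives $\sup_{[0,1]}|g^{(k)}|\le k!\,(C\kappa)^k$ for $k=\lceil\kappa\rceil$.

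By Jackson's theorem, polynomials of degree $r\ge2k$ approximate $g$ within $(C/r)^k\sup|g^{(k)}|$. Degree $\mathcal O(\kappa^2)$ therefore gives operator-norm error below $n^{-2}$. Each column of $\sigma(H_D)$ or $S$ takes polylogarithmically many sparse solves, and each kernel entry has error at most $1/n$. The total time is $\widetilde{\mathcal O}(n^2)$.

Theorem 1 below needs only $s=\widetilde{\mathcal O}(m+\lambda_I)$ points. A larger unlabeled sample can be split into batches of size between $s$ and $2s$, each processed together with the labeled points. All $n$ predictions then take time $\widetilde{\mathcal O}(ns)$.

**Space complexity.** One batch needs $\widetilde{\mathcal O}(s^2)$ working memory.

## 5 Theoretical Result

**Assumption 1 (Boundedness).** The labels lie in $[-1,1]$, and $W:\mathcal X\times\mathcal X\to[0,1]$ is a fixed symmetric Borel function.

This covers Gaussian weights and fixed-radius neighborhood graphs, at every bandwidth and in every dimension. It does not cover nearest-neighbor graphs, whose weights depend on the whole sample.

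**Theorem 1.** *There are universal constants $c_0,c_1$ such that the following holds under Assumption 1. Let $\varepsilon,\eta>0$, $n>m\ge1$ and*
$$\lambda_I=c_1\frac\varepsilon\eta,\qquad n\ge2\lambda_I\log(2+\lambda_I).$$
*For every $\rho$ with $R_m(\rho,\eta)\le\varepsilon$, every $f$ with $\|f\|_I^2\le\eta$, and every $j>m$, Algorithm 1 satisfies*
$$\mathbb E\big(\widehat f(x_j)-f(x_j)\big)^2\le c_0\,\varepsilon .$$

We may take $\varepsilon=R_m(\rho,\eta)$. The guarantee is then optimal up to a constant for that particular $W$ and $\rho$. The case $n=m+1$ uses no unlabeled point other than the test point, which gives the following.

**Corollary 1.** *Under Assumption 1, let $\varepsilon=R_m(\rho,\eta)$. If $c_1\varepsilon/\eta\le m/(2\log(2+m))$, then a supervised learner that is told only $W$ and $\varepsilon/\eta$ has risk at most $c_0R_m(\rho,\eta)$ on every target of energy at most $\eta$.*

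The next theorem shows that the sample size is nearly optimal, even for a standard neighborhood graph.

**Theorem 2 (Lower bound).** *Let $4/m\le\varepsilon\le1$, $0<\eta\le\varepsilon/8$, and $W(x,z)=\mathbf 1\{\|x-z\|\le1\}$ on $\mathbb R^{2m+1}$. For every $n>m$ and every learner, there are $\rho$ with $R_m(\rho,\eta)\le\varepsilon$ and a noiseless $\{\pm1\}$-valued target with $\|f\|_I=0$ such that*
$$\mathbb E\big(\widehat f(x_n)-f(x_n)\big)^2\ge\tfrac12e^{-8n\eta/\varepsilon}.$$

Risk $c_0\varepsilon$ thus requires $n\ge\frac{\varepsilon}{8\eta}\log\frac1{2c_0\varepsilon}$. For small $\varepsilon$ and $\eta\ge\varepsilon^A$, this matches Theorem 1 up to a factor depending only on $A$. Moreover, when $\varepsilon/\eta\ge m+1$, every supervised learner has worst-case risk at least $e^{-8}/2$ on these problems, while Algorithm 1 attains $c_0\varepsilon$. The threshold in Corollary 1 is therefore correct up to its logarithm.

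The main tool is a relative bound on the low spectrum of a sampled graph.

**Theorem 3 (Vertex sampling).** *Let $W$ satisfy Assumption 1. For every $\rho$, every bounded measurable $V\ge0$, every $b>0$ and every $n\ge1$,*
$$\mathbb E\,\mathcal N(L_{\rho_n}+V,\,b)\le C\big[\mathcal N(L_\rho+V,\,160b)+ne^{-nb}\big].$$

## 6 Compared Methods

**Nyström LapRLS.** Rastogi and Sampath [2017] and Li *et al.* [2019] assume that the target lies in a reproducing kernel Hilbert space, and let the graph parameter tend to zero. Their rates do not improve with unlabeled data. We use only the intrinsic penalty and allow $\lambda_I$ to be of order up to $n/\log n$. This includes the regime $\lambda_I\gg m$, where unlabeled data can be decisive.

**Additive perturbation.** The eigenvalues that govern risk $\varepsilon$ have size $\eta/\varepsilon$. An additive error of $n^{-1/2}$ resolves them only when $n\gtrsim(\varepsilon/\eta)^2$. Theorem 1 needs roughly the square root of this number, with no regularity of $W$. For general Mercer kernels and a different smoothness class, the bound of Zhai *et al.* [2024, Theorem 3] needs $n\gg m^2$ to vanish.

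**Geometric analyses.** On a manifold with a regular density, relative spectral bounds are known [García Trillos *et al.*, 2020], and they can require fewer points than Theorem 1. Theorem 2 shows that such savings need additional structure.

## 7 Conclusion

For bounded labels and any fixed similarity in $[0,1]$, a sample of $\widetilde{\mathcal O}(\varepsilon/\eta)$ unlabeled points is worth as much as the marginal itself, up to a constant factor in minimax risk. An algorithm that is nearly linear in the size of the similarity matrix attains this bound. We have not optimized the constants, and $\lambda_I$ is set from $\varepsilon/\eta$. When $\eta$ is smaller than every power of $\varepsilon$, a gap remains between $\log(\varepsilon/\eta)$ and $\log(1/\varepsilon)$.

## 8 Proof

We first view vertex sampling as a diffusion of the vertex masses and prove Theorem 3. We then show that a small known-marginal risk forces a good potential to exist, and that Algorithm 1 finds one. The lower bound comes last.

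**Reduction to finite spaces.** Take increasing finite Borel partitions of $\mathcal X$ that generate its Borel sets. Each partition defines a finite model. Its points are the cells of positive mass, and $W$ and $V$ are replaced by their $\rho$-averages over cells.

A function that is constant on cells has the same norm and the same quadratic forms in both models. Hence $\mathcal N(L_\rho+V,b)$ does not increase on passing to the finite model. Neither does $R_m(\rho,\eta)$: draw each input from $\rho$ conditioned on its cell, run an estimator for $\rho$, and average its output over cells.

Almost surely, distinct sample points eventually lie in distinct cells. By martingale convergence, the averaged weights and potentials at these points converge to the true ones. The sample matrices therefore converge. By Fatou's lemma, any uniform bound on the expectation of a nonnegative lower semicontinuous function of these matrices passes to the limit. This applies to $\mathcal N(\cdot,b)$ and to the continuous function $\Gamma$ in Lemma 4. It thus suffices to prove Theorem 3 and Lemma 4 on an arbitrary finite set $\mathcal X$.

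For finite $\mathcal X$, a potential $V\ge0$ and masses $\mu\in[0,\infty)^{\mathcal X}$, define the matrix
$$M_\mu=V+\sum_z\mu(z)A_z,\qquad(A_zu)(x)=W(x,z)(u(x)-u(z)).$$
It is affine in $\mu$. It is also block triangular, with the block $L_\mu+V$ on the support of $\mu$ and a nonnegative diagonal block off the support. Its eigenvalues are therefore nonnegative.

**Lemma 1.** *Let $\Phi$ be entire and real on $\mathbb R$, with $\Phi''\ge0$ and $\Phi^{(6)}\ge0$ on $[0,\infty)$. Then*
$$\sum_z\mu(z)\frac{\partial^2}{\partial\mu(z)^2}\operatorname{tr}\Phi(M_\mu)\le\operatorname{tr}\big[M_\mu\Phi''(M_\mu)\big].\tag{2}$$

*Proof.* By continuity, assume $\mu>0$. Let $(\lambda_a,u_a)$ be orthonormal eigenpairs of $M=M_\mu$ in $L^2(\mu)$, and put $(A_z)_{ab}=\langle u_a,A_zu_b\rangle_\mu$. Let $h=\Phi''$, and let $\bar h(p,q)$ be its average between $p$ and $q$, with $\bar h(p,p)=h(p)$. Differentiating the power series of $\Phi$ shows that the left side of (2) equals
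$$\sum_{a,b}c_{ab}\,\bar h(\lambda_a,\lambda_b),\qquad c_{ab}=\sum_z\mu(z)(A_z)_{ab}(A_z)_{ba}.$$

We need two facts about $c_{ab}$. First, $(A_z^2u)(x)=W(x,z)^2(u(x)-u(z))$. So $\sum_z\mu(z)A_z^2$ is the Laplacian with weights $W^2\le W$, and
$$\sum_bc_{ab}\le\lambda_a .\tag{3}$$
Second, the eigenvalue equation for $u_a$ at $z$ gives
$$(A_z)_{ab}=\sum_x\mu(x)W(x,z)u_a(x)\big(u_b(x)-u_b(z)\big)=\big[(\lambda_a-M)(u_au_b)\big](z).$$
Let $T_{abc}=\int u_au_bu_c\,d\mu$, which is symmetric in its three indices. By Parseval's identity,
$$c_{ab}=\sum_cT_{abc}^2(\lambda_c-\lambda_a)(\lambda_c-\lambda_b).\tag{4}$$

Put $\psi(p,q)=\frac12(h(p)+h(q))-\bar h(p,q)$. Since $c_{ab}=c_{ba}$ and $h\ge0$, inequality (3) reduces (2) to
$$\sum_{a,b}c_{ab}\,\psi(\lambda_a,\lambda_b)\ge0.$$
Insert (4) and symmetrize in $a,b,c$. Triples with a repeated eigenvalue contribute zero. A triple with eigenvalues $p<q<r$ contributes a nonnegative multiple of
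$$\chi(p,q)+\chi(q,r)-\chi(p,r),\qquad\text{where }\chi(p,q)=\frac{\psi(p,q)}{q-p}.\tag{5}$$

Expression (5) is linear in $h$. Since $h^{(4)}\ge0$, Taylor's formula at $q$ writes $h$ on $[p,r]$ as a cubic plus a nonnegative mixture of the functions $(v-\lambda)_+^3$ for $v\in[p,q]$ and $(\lambda-v)_+^3$ for $v\in[q,r]$.

For a cubic, $\chi(p,q)=(h'(q)-h'(p))/12$, so (5) vanishes. For $h(\lambda)=(v-\lambda)_+^3$ we have $\chi(q,r)=0$, and for $s\ge q$,
$$\chi(p,s)=(v-p)^2\Big(\frac\theta2-\frac{\theta^2}4\Big),\qquad\theta=\frac{v-p}{s-p}\in[0,1].$$
This is nonincreasing in $s$, so (5) is nonnegative. The remaining case follows by reflection. ∎

**Definition 1 (Feller diffusion).** Let $Z_\tau^\lambda$ solve $dZ=\sqrt{2Z}\,dw$ with $Z_0=\lambda\ge0$, where $w$ is a Brownian motion.

The generator is $\lambda\partial_\lambda^2$. The variable $Z_\tau^\lambda$ is a sum of $\mathrm{Poisson}(\lambda/\tau)$ many independent exponential variables of mean $\tau$ [Feller, 1951]. Hence $\mathbb Ee^{-\theta Z_\tau^\lambda}=e^{-\lambda\theta/(1+\theta\tau)}\le e^{-\lambda\theta+\lambda\tau\theta^2}$ for $\theta\ge0$. For $\delta>0$, Chernoff's bound gives
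$$\mathbb P(Z_\tau^\lambda<\lambda-\delta)\le e^{-\delta^2/(4\lambda\tau)}.\tag{6}$$
Let $\mu_\tau$ be obtained by running an independent Feller diffusion from each mass $\mu(z)$. Then $\mu_1$ is a Poisson sample of intensity $\mu$, with independent unit exponential weights.

**Lemma 2.** *Let $\Phi(\lambda)=(a-\lambda)_+^7$ with $a>0$, and let $\Phi_\tau(\lambda)=\mathbb E\Phi(Z_\tau^\lambda)$. Then $\mathbb E\operatorname{tr}\Phi(M_{\mu_\tau})\le\operatorname{tr}\Phi_\tau(M_\mu)$.*

*Proof.* For $\tau>0$, the Poisson series shows that $\Phi_\tau$ is entire in $\lambda$ and smooth in $\tau$. It satisfies the backward equation $\partial_\tau\Phi_\tau=\lambda\Phi_\tau''$.

Let $e_1,e_2,\dots$ be independent unit exponentials. Differentiating the series and using $\mathbb E[\Phi(x+\tau e_1)-\Phi(x)]=\tau\mathbb E\Phi'(x+\tau e_1)$ gives
$$\Phi_\tau^{(j)}(\lambda)=\mathbb E\,\Phi^{(j)}\big(Z_\tau^\lambda+\tau(e_1+\dots+e_j)\big),\qquad j\le6.$$
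Thus Lemma 1 applies to $\Phi_\tau$. By Itô's formula and (2), the bounded process $\operatorname{tr}\Phi_{\tau-s}(M_{\mu_s})$ has nonpositive drift for $0\le s<\tau$. It is therefore a supermartingale. Let $s\uparrow\tau$, and use that $\Phi_{\tau-s}\to\Phi$ uniformly on compact sets. ∎

*Proof of Theorem 3.* Assume that $\mathcal X$ is finite and $\rho>0$. We may also assume $nb\ge1$, since the left side is at most $n$. Use the masses $\mu=n\rho/2$ and the potential $nV$, and put $a=40nb$.

*Step 1: a bound that does not depend on $|\mathcal X|$.* Let $\tau_j=8^{-j}$ and $a_j=a(2-2^{-j})$. Let $\Theta_j$ be the sum of $(a_j-\lambda)_+^7$ over the eigenvalues of $L_{\mu_{\tau_j}}+nV$ on $L^2(\mu_{\tau_j})$. For $\tau\le\tau_j$ and all $\lambda\ge0$,
$$\mathbb E(a_j-Z_\tau^\lambda)_+^7\le(a_{j+1}-\lambda)_+^7+(2a)^7e^{-a2^j/32}.$$
For $\lambda\le a_{j+1}$, this follows from (6) with $\delta=a2^{-j-1}$. It extends to larger $\lambda$ because the left side is nonincreasing in $\lambda$.

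Condition on $\mu_{\tau_{j+1}}$ and apply Lemma 2 on its support, for time $\tau_j-\tau_{j+1}$. Vertices that die in this period contribute nonnegative terms, which we discard. The support has expected size at most $\sum_z\mu(z)/\tau_{j+1}\le n8^{j+1}$. Therefore
$$\mathbb E\Theta_j\le\mathbb E\Theta_{j+1}+(2a)^7n8^{j+1}e^{-a2^j/32}.$$
By bounded convergence, $\mathbb E\Theta_j\to\operatorname{tr}(2a-L_\mu-nV)_+^7$. Since $L_\mu+nV\succeq\frac n2(L_\rho+V)$, this limit is at most $(2a)^7\mathcal N(L_\rho+V,160b)$. Each eigenvalue below $a/2$ contributes at least $(a/2)^7$ to $\Theta_0$. Summing over $j$ and using $a\ge32$, we obtain
$$\mathbb E\,\mathcal N(L_{\mu_1}+nV,\,20nb)\le C\big[\mathcal N(L_\rho+V,160b)+ne^{-nb}\big].\tag{7}$$

*Step 2: removing the random weights.* Draw $J\sim\mathrm{Poisson}(n/2)$ independently of $x_1,\dots,x_n$. If $J\le n$, give independent unit exponential weights $g_i$ to a uniformly chosen set of $J$ indices. Set all other weights to zero. The measure $\nu=\sum_ig_i\delta_{x_i}$ can be coupled to equal $\mu_1$ when $J\le n$, and it is zero otherwise. So (7) also holds for $\nu$.

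We have $\mathbb Eg_i\le1$ and $\mathbb Eg_ig_j\le1$ for $i\ne j$. By Markov's inequality,
$$\mathbb E\min(g_i,1)=\tfrac12(1-e^{-1})\,\mathbb P(J\le n-1)\ge0.15 .$$

Fix the sample. Let $U$ be the span of the eigenvectors of $L_{\rho_n}+V$ with eigenvalue below $b$, and let $k=\dim U$. Give $U$ the squared norm $\sum_iu(x_i)^2$, and consider the quadratic forms
$$P_g(u)=\sum_i\min(g_i,1)u(x_i)^2,$$
$$Q_g(u)=\sum_{i<j}g_ig_jW(x_i,x_j)(u(x_i)-u(x_j))^2+n\sum_ig_iV(x_i)u(x_i)^2.$$
On $U$ we have $\mathbb E\operatorname{tr}P_g\ge0.15k$ and $\mathbb E\operatorname{tr}Q_g\le nbk$. The form $P_g-Q_g/(20nb)$ thus has expected trace at least $k/10$, and its eigenvalues are at most one. Its positive eigenspace therefore has expected dimension at least $k/10$.

Every nonzero $u$ in that eigenspace satisfies
$$\langle u,(L_\nu+nV)u\rangle_\nu=Q_g(u)<20nb\,\|u\|_\nu^2 .$$
In particular, it is nonzero in $L^2(\nu)$. Hence $k\le10\,\mathbb E_g\mathcal N(L_\nu+nV,20nb)$, and (7) completes the proof. ∎

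For finite $\mathcal X$ and $t>0$, define
$$\gamma_t=\min_{0\le D\le1}\Big\{\frac1m\operatorname{tr}(I-tL_\rho-D)_++\int D\,d\rho\Big\}.$$

**Lemma 3.** *We have $\gamma_t\ge1/m$ and $R_m(\rho,\eta)\ge\min(\gamma_t,t\eta)/3072$.*

*Proof.* Write $\frac1m\operatorname{tr}A_+=\max_{0\preceq\Sigma\preceq I/m}\operatorname{tr}(A\Sigma)$. The minimax theorem gives
$$\gamma_t=\max_{0\preceq\Sigma\preceq I/m}\Big\{\int\min(\Sigma(x,x),1)\,d\rho-t\operatorname{tr}(L_\rho\Sigma)\Big\}.$$
The constant kernel $\Sigma=1/m$ shows that $\gamma_t\ge1/m$.

Take an optimal $\Sigma$, and put $v(x)=\min(\Sigma(x,x),1)$ and $\bar v=\int v\,d\rho$. Then $\bar v\ge\gamma_t$ and $\operatorname{tr}(L_\rho\Sigma)\le\bar v/t$. Let $Y$ be a centered Gaussian function with covariance $\Sigma(x,z)$, and set
$$f_Y=\frac\alpha2\operatorname{clip}_{[-1,1]}(Y),\qquad\alpha^2=\min\Big(1,\frac{t\eta}{4\bar v}\Big).$$
Clipping does not increase the energy, so $\mathbb E\|f_Y\|_I^2\le\eta/16$. Call $Y$ *admissible* if $\|f_Y\|_I^2\le\eta$. This has probability at least $15/16$. Use labels $\pm1$ with mean $f_Y$, and let $r(Y,x)$ be the mean squared error of a given estimator at $x$.

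Fix $x$ with $\Sigma(x,x)>0$, and define
$$\xi=\frac{Y(x)}{\sqrt{\Sigma(x,x)}},\qquad Y'=Y-2\xi\,\frac{\Sigma(\cdot,x)}{\sqrt{\Sigma(x,x)}} .$$
Then $Y'$ has the same law as $Y$, and $Y'(x)=-Y(x)$. Since $\Sigma^2\preceq\Sigma/m$, we also have $\|f_Y-f_{Y'}\|_\rho^2\le\xi^2/m$.

With probability at least $0.299-1/8>1/6$, both functions are admissible and $1/2\le|\xi|\le1$. On this event, $(f_Y(x)-f_{Y'}(x))^2\ge\alpha^2v(x)/4$. Both means lie in $[-1/2,1/2]$, so the laws $P,P'$ of the two labeled samples satisfy
$$\mathrm{KL}(P\,\|\,P')\le\tfrac43m\|f_Y-f_{Y'}\|_\rho^2\le\tfrac43.$$
The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ [Tsybakov, 2009, Lemma 2.6] shows that their overlap is at least $1/8$. On the same event, therefore,
$$r(Y,x)+r(Y',x)\ge\tfrac1{16}\big(f_Y(x)-f_{Y'}(x)\big)^2\ge\alpha^2v(x)/64 .$$
Taking expectations gives $\mathbb E[\mathbf 1\{Y\text{ admissible}\}\,r(Y,x)]\ge\alpha^2v(x)/768$. Integrating over $x$ yields $R_m(\rho,\eta)\ge\alpha^2\bar v/768$, which implies the claim. ∎

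From now on, set $t=4000\varepsilon/\eta$ and $\lambda_I=Bt$, so that $c_1=4000B$.

**Lemma 4.** *Under the hypotheses of Theorem 1, we have $1/m\le C\varepsilon$ and $\mathbb E\Gamma\le C\varepsilon$, where*
$$\Gamma=\min_{0\le D\le B}\Big\{\frac1m\operatorname{tr}(I-\lambda_IL_{\rho_n}-D)_++\int D\,d\rho_n\Big\}.$$

*Proof.* Assume that $\mathcal X$ is finite. Since $t\eta>3072\varepsilon$, Lemma 3 gives $1/m\le\gamma_t\le3072\varepsilon$. A minimizer $D_0$ for $\gamma_t$ satisfies $\int D_0\,d\rho\le\gamma_t$ and $\mathcal N(tL_\rho+D_0,1/2)\le2m\gamma_t$.

Apply Theorem 3 with $V=D_0/t$ and $b=1/\lambda_I$. Since $160b=1/(2t)$,
$$\mathbb E\,\mathcal N(\lambda_IL_{\rho_n}+BD_0,\,1)\le C\big(2m\gamma_t+ne^{-n/\lambda_I}\big).$$
The condition on $n$ gives $ne^{-n/\lambda_I}\le\lambda_Ie^{-n/(2\lambda_I)}\le1$. Now take $D=BD_0$ in $\Gamma$, and use $\operatorname{tr}(I-H)_+\le\mathcal N(H,1)$ for $H\succeq0$. ∎

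**Lemma 5.** *If $\widetilde L\succeq L_{\rho_n}$ and each $\ell(x)$ is computed within $1/n$, then the final potential satisfies $G(D)\le3\Gamma+C/m$.*

*Proof.* Let $A$ and $E$ be self-adjoint. Apply the Golden–Thompson inequality $\operatorname{tr}e^{A+E}\le\operatorname{tr}(e^Ae^E)$ on each exterior power and sum. This gives $\det(I+e^{A+E})\le\det(I+e^Ae^E)$. With $F=e^A(I+e^A)^{-1}$, it follows that
$$\log\frac{\det(I+e^{A+E})}{\det(I+e^A)}\le\log\det\big(I+F^{1/2}(e^E-I)F^{1/2}\big)\le\operatorname{tr}F(e^E-I).$$
Taking $A=\kappa(\frac12-H_D)$ and $E=-\kappa\Delta$, we obtain
$$G(D+\Delta)\le G(D)+\int q(\Delta)\,d\rho_n,\qquad q(\Delta)=\Delta+\frac\ell\kappa\big(e^{-\kappa\Delta}-1\big).$$
The update in Algorithm 1 minimizes $q$ pointwise, subject to $|\Delta|\le1/\kappa$ and $0\le D+\Delta\le B$. An error of $1/n$ in $\ell$ costs at most $4/(\kappa n)$.

Let $D^*$ minimize $G$ over potentials in $[0,B]$, with value $G^*$. Put $\delta=D^*-D$ and $\theta=1/(6\kappa B)$. We claim that at each point
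$$\min_\Delta q(\Delta)\le\frac\theta2\Big[(1-\ell)\delta+\frac{|\delta|}2\Big].\tag{8}$$
If the bracket is nonnegative, take $\Delta=0$. Otherwise $(1-\ell)\delta<0$ and $|1-\ell|>1/2$, so $\ell\le3|1-\ell|$. The feasible choice $\Delta=\theta\delta$ then gives
$$q(\Delta)\le\theta(1-\ell)\delta+\ell\kappa\theta^2\delta^2\le\tfrac\theta2(1-\ell)\delta .$$
This proves (8).

By convexity, $\int(1-\ell)\delta\,d\rho_n\le G^*-G(D)$. Also $\int|\delta|\,d\rho_n\le G(D)+G^*$. Integrating (8) therefore gives
$$G(D_{\rm new})-3G^*\le\Big(1-\frac\theta4\Big)\big(G(D)-3G^*\big)+\frac4{\kappa n}.$$
Initially $G(0)\le n/m$, and the number of iterations is at least $(4/\theta)\log n$. So the final value is at most $3G^*+C/m$. Finally, $\varphi(\lambda)\le(1-\lambda)_++n^{-2}$ for $\lambda\ge0$. Together with $\widetilde L\succeq L_{\rho_n}$, this gives $G^*\le\Gamma+1/m$. ∎

*Proof of Theorem 1.* Failures of the randomized routines and numerical errors in $S$ add at most $C/n$ to the risk, and clipping cannot increase it. We therefore analyze the exact, unclipped output of step 4 when the routines succeed.

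Steps 1–3 depend only on $\rho_n$ and on internal randomness. Condition on both. Then $x_1,\dots,x_{m'}$ are drawn without replacement from the $n$ sample points. The vectors $y_iS(\cdot,x_i)$ have mean $Sf$, second moment at most $\operatorname{tr}S^2$, and nonpositive pairwise covariances in $L^2(\rho_n)$. Since $m'\ge m/2$, the conditional mean of $\|\widehat f-f\|_{\rho_n}^2$ is at most
$$\|(I-S)f\|_{\rho_n}^2+\frac2m\operatorname{tr}S^2.\tag{9}$$

For $\lambda\ge0$, splitting at $\lambda=1/8$ and $\lambda=3/8$ respectively shows that
$$(1-\sigma(2\lambda))^2\le8\lambda+n^{-2},\qquad\sigma(2\lambda)^2\le8\varphi(\lambda)+n^{-2}.$$
Using $|f|\le1$ and $\widetilde L\preceq2L_{\rho_n}$, we can bound (9) by
$$16\lambda_I\langle f,L_{\rho_n}f\rangle_{\rho_n}+16\,G(D)+C/m .$$
We have $\mathbb E\langle f,L_{\rho_n}f\rangle_{\rho_n}\le\eta$ and $\lambda_I\eta=c_1\varepsilon$. Lemmas 4 and 5 now give $\mathbb E\|\widehat f-f\|_{\rho_n}^2\le C\varepsilon$.

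The errors at the indices $j>m'$ have the same distribution, and there are at least $n/2$ such indices. The mean squared error at each of them is thus at most twice this bound. ∎

*Proof of Theorem 2.* Let $K=2m$, and let $\mathbf e_0,\dots,\mathbf e_K$ be the standard basis. For $\omega\in\{\pm1\}^K$, put
$$a_i=0.8\,\mathbf e_i\quad(1\le i\le K),\qquad h=0.6\,\mathbf e_0+\frac1K\sum_{i=1}^K\omega_i\mathbf e_i .$$
Then $\|a_i-\omega_ih\|^2=1-0.6/K$ and $\|a_i+\omega_ih\|^2=1+2.6/K$. The points $a_i$ are at distance greater than one from each other, and so are $h$ and $-h$. The graph therefore consists of two stars, in which $a_i$ is joined only to the center $\omega_ih$.

Let $\beta=2\eta/\varepsilon\le1/4$. Let $\rho_\omega$ give mass $\beta$ to each center and spread the remaining mass uniformly over the points $a_i$.

We first bound the known-marginal risk. Let $\Pi$ be the projection onto functions that are constant on each star. For every $f$,
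$$\|f-\Pi f\|_{\rho_\omega}^2\le\sum_i\rho_\omega(a_i)\big(f(a_i)-f(\omega_ih)\big)^2=\|f\|_I^2/\beta .$$
The estimator $\frac1m\sum_{i\le m}y_i\Pi(\cdot,x_i)$ has mean $\Pi f$ and variance at most $2/m$. Hence $R_m(\rho_\omega,\eta)\le\eta/\beta+2/m\le\varepsilon$.

Now draw $\omega$ uniformly, and take the target $f(a_i)=\omega_i$, $f(\pm h)=\pm1$. It has zero energy. With probability $(1-2\beta)^n\ge e^{-8n\eta/\varepsilon}$, neither center is sampled, and in that case the inputs are independent of $\omega$. Given this event, $x_n$ differs from all labeled inputs with probability at least $1-m/K=1/2$. The value $f(x_n)$ is then a uniform sign independent of the data, so every prediction has mean squared error at least one. The stated bound holds on average over $\omega$, and hence for some $\omega$. ∎
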